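# Diversity-aware clustering under changing requirements: turnover bounds and stable selection rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In diversity-aware clustering, $k$ centers are chosen subject to lower and upper bounds on $t$ possibly intersecting groups. We ask how many centers must be replaced when these bounds, or $k$, are amended by $\delta$ units. We show that one can commit in advance to a constant-factor solution for every satisfiable requirement, so that an amendment replaces at most $\delta\, t^{(1/2+o(1))t}$ centers, however large $k$ is. If the groups partition the facilities, the bound is $(t-1)\delta$. The approximation ratios are $30$ for $k$-median, $900$ for $k$-means and $3$ for $k$-supplier. Randomization lowers the first two to $7.081$ and $53.01$ in expectation.

For $k$-median and $k$-means, our worst-case number of replacements is exactly the smallest that any constant ratio permits, for every $t$ and $\delta$. Ratios below $2$, $4$ and $3$, respectively, force $\Omega(k)$ replacements. The main tool is that the $k$-median and $k$-means costs agree, up to a constant factor and on all facility sets at once, with the cost of a minimum matching in a single bipartite graph. Even with no groups, we improve the best polynomial-time ratio we know of for randomized incremental medians.

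## 1 Introduction

Diversity requirements get revised. An organization may raise the minimum representation of one group, lift a cap on another, or add a seat. Usually a committee is already serving when this happens, and dismissing its members is costly.

Consider a committee of several hundred people, chosen to be close to the population it represents. If one threshold moves by one seat, we would expect only a few members to leave. With intersecting groups this is not obvious. A newcomer may push another group over its cap, the member who then leaves may be needed for a third group, and each repair may leave part of the population without a nearby representative. Even if a single amendment can be absorbed at a small loss, the losses could accumulate over many amendments.

We study this question in the model of Thejaswi, Gadekar, Ordozgoiti and Gionis [1]. Clients and facilities lie in a metric space, and the facilities form $t$ groups. The task is to select $k$ facilities, with the number from each group in a prescribed range, while minimizing the $k$-median, $k$-means or $k$-supplier objective. That work obtains the ratios $1+\frac2e+\epsilon$, $1+\frac8e+\epsilon$ and $5$ in time fixed-parameter tractable in $k+t$.

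There the requirement is fixed. We seek a *selection rule*, which names one solution for every satisfiable requirement. All of these solutions should be good, and similar requirements should receive similar solutions. We call the number of dismissed members the *turnover*. A rule has no memory, so losses do not accumulate, and undoing an amendment restores the earlier committee. Our results, collected in Table 1, are the following.

- We define a combinatorial quantity $R(t,\delta)=\delta\,t^{(1/2+o(1))t}$. Every constant-ratio rule for $k$-median or $k$-means has turnover at least $R(t,\delta)$ under some amendment of size at most $\delta$ (Theorem 4.2).
- We construct rules for all three objectives whose turnover never exceeds $R(t,\delta)$ (Theorems 5.7 and 5.8). They minimize a matching cost that depends on neither the groups, the thresholds nor $k$ (Theorem 5.6).
- Turnover independent of $k$ needs ratio at least $2$ for $k$-median, $4$ for $k$-means and $3$ for $k$-supplier, regardless of running time (Theorem 4.3). Thus our $k$-supplier ratio is optimal, and no stable rule attains the ratios $1+\frac2e$ and $1+\frac8e$.
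- For polynomial aspect ratio, the $k$-median and $k$-means rules can be evaluated in time $2^{O(t^2\log t)}\mathrm{poly}(n)$ for arbitrary $k$ (Theorem 5.9). This matches the best known dependence on $t$ for merely satisfying the requirements.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 proves the lower bounds, and Section 5 constructs the rules. Sections 6 and 7 discuss open problems and conclude.

## 2 Related work

Diversity-aware clustering was introduced in [2] and developed in [3, 1]. Gadekar et al. [4] lowered the $k$-supplier ratio to $3$. For disjoint groups, the matroid-median algorithm of Krishnaswamy et al. [5] gives ratio $7.081+\epsilon$ in polynomial time. This extends to intersecting groups by guessing how many centers have each of the $2^t$ membership vectors, at a cost of $k^{O(2^t)}$. Gadekar and Thejaswi [6] obtain ratio $O(\log k)$ in time $(nk^t)^{O(1)}$, and also handle capacities. All of these works treat one requirement at a time.

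With $t=0$ and zero turnover, our question is the incremental median problem of Mettu and Plaxton [7], who gave a constant ratio and a lower bound approaching $2$. Chrobak et al. [8] and Lin et al. [9] turn a $c$-approximation for $k$-median into incremental ratios $8c$ (deterministic) and $2ec$ (randomized). Lin et al. also reach $16$ and $4e$ in polynomial time, and Chrobak and Hurand [10] lower the factor $8$ to $2+4\sqrt2$. Even at the hardness threshold $c=1+\frac2e$, which the preprint [11] claims to attain, $2ec$ exceeds $9.43$. Consistent and dynamic clustering [12, 13, 14] bound the changes caused by updates to the data points. We know of no earlier bounds for changes to the group thresholds.

Our proofs use several existing ideas.

- The two single-radius constructions come from clustering with outliers. One is due to Chen et al. [15], building on Charikar et al. [16]. The other is the filtering of Harris et al. [17] and Chakrabarty and Negahbani [18].
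- Bajpai et al. [19] link clusters of geometrically growing radii by paths, for priority $k$-center. The random shift of the radii, and the constants it produces, appear in [5].
- Matching costs are standard examples of M$^\natural$-convex functions [20].
- The sensitivity argument descends from Cook et al. [21]. Eisenbrand et al. [22] note that such arguments apply to strongly base-orderable matroids. They also combine proximity with algebraic methods, as we do in Appendix B.

## 3 Selection rules for diversity-aware clustering

An *instance* consists of a metric space $(U,d)$ on $n$ points, clients $C\subseteq U$, facilities $F\subseteq U$, and groups $G_1,\dots,G_t\subseteq F$. Distinct points may be at distance zero. We scale the nonzero distances to lie in $[1,\Delta]$. The objectives are
$$\phi_z(S)=\sum_{c\in C}d(c,S)^z\quad(z=1,2),\qquad \phi_\infty(S)=\max_{c\in C}d(c,S),$$
for $k$-median, $k$-means and $k$-supplier. We write $\chi_f\in\{0,1\}^t$ for the membership vector of facility $f$, and $\chi(S)=\sum_{f\in S}\chi_f$.

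A *requirement* is a triple $q=(\alpha,\beta,k)$ with $\alpha,\beta\in\mathbb Z_{\ge0}^t$ and $k\geq1$. A set $S\subseteq F$ *satisfies* $q$ if $|S|=k$ and $\alpha\le\chi(S)\le\beta$. The size of an amendment and the turnover between two sets are
$$\operatorname{dist}(q,q')=|k-k'|+\sum_{i=1}^t\max\{|\alpha_i-\alpha_i'|,|\beta_i-\beta_i'|\},\qquad \tau(S,S')=\min\{|S\setminus S'|,|S'\setminus S|\}.$$
Filling a new seat or abolishing a seat therefore does not count as turnover.

**Problem 1 (Stable diversity-aware clustering).** For each instance and each satisfiable requirement $q$, choose a set $S(q)$ that satisfies $q$. Such a *rule* has *ratio* $\rho$ if the cost of $S(q)$ is always at most $\rho$ times the optimum for $q$. It has *turnover* $T(t,\delta)$ if $\tau(S(q),S(q'))\le T(t,\delta)$ whenever the instance has $t$ groups and $\operatorname{dist}(q,q')\le\delta$.

A *randomized rule* draws its random bits once per instance. Its ratio refers to the expected cost for each fixed $q$, while its turnover bound must hold with probability one.

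## 4 Lower bounds

We first identify the obstruction to small turnover, and then show that small ratios rule out bounded turnover altogether.

### 4.1 Unavoidable turnover

Swapping one center for another changes $\chi(S)$ by a vector in $\{-1,0,1\}^t$. The next definition describes a list of swaps of which no part can be carried out alone. For $w\in\mathbb Z^t$, let $\operatorname{box}(w)$ be the set of vectors whose $i$-th entry lies between $0$ and $w_i$, inclusive, for every $i$.

**Definition 1 (Rigid system).** A *rigid system* consists of $v_1,\dots,v_p\in\{-1,0,1\}^t$, $u_1,\dots,u_\kappa\in\{0,1\}^t$ and $w\in\mathbb Z^t$ such that
$$\sum_{j\in X}v_j\notin\operatorname{box}(w)\quad\text{for every nonempty }X\subseteq[p].$$
Its *size* is $p$, and its *defect* is $\kappa+\|\sum_jv_j+\sum_lu_l-w\|_1$. It is *partitioned* if every $u_l$ is a standard unit vector and every $v_j$ is a difference of two such vectors. Let $R(t,\delta)$ be the largest size of a rigid system of defect at most $\delta$.

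Note that $R(0,\delta)=0$. The following estimates are proved in Appendix A.

**Lemma 4.1.** *Let $t,\delta\ge1$ and $L_t=\lceil3^t(t+1)t^{t/2}\rceil$. Then*
$$\delta\,t^{(1/2-o(1))t}\le R(t,\delta)\le\delta L_t,$$
*where $o(1)$ depends only on $t$. The largest partitioned rigid system of defect at most $\delta$ has size $(t-1)\delta$. Both lower bounds are attained with $\kappa=0$.*

**Theorem 4.2.** *Consider a deterministic or randomized rule with constant ratio and turnover $T$. For $k$-median and $k$-means, $T(t,\delta)\ge R(t,\delta)$. For $k$-supplier, $T(t,\delta)\ge\delta\,t^{(1/2-o(1))t}$. For all three objectives, turnover $(t-1)\delta$ is forced on instances whose groups partition $F$.*

*Proof.* Let $\rho$ be the ratio. Take a rigid system of size $p\geq1$ and defect at most $\delta$, with $\kappa=0$ in the case of $k$-supplier.

Create $p$ heavy and $\kappa$ light locations at mutual distance $1$. Heavy location $j$ holds $m>\rho\kappa$ clients and two facilities $s_j,s_j'$. Their membership vectors are the negative and positive parts of $v_j$, so that $\chi_{s_j'}-\chi_{s_j}=v_j$. Light location $l$ holds one client and one facility with membership vector $u_l$.

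Let $S=\{s_1,\dots,s_p\}$, and let $S'$ consist of all other facilities. The requirement $q$ asks for $p$ centers with group counts in $\chi(S)+\operatorname{box}(w)$. The requirement $q'$ asks for $p+\kappa$ centers with group counts in $\chi(S')-\operatorname{box}(w)$. The second box is the first one translated by $\chi(S')-\chi(S)-w$, so $\operatorname{dist}(q,q')\le\delta$. Raising negative lower bounds to zero does not increase this distance.

A set of $p$ centers that meets every heavy location arises from $S$ by swaps at some $X\subseteq[p]$. By rigidity, it satisfies $q$ only if $X=\emptyset$. The set $S$ costs $\kappa$, and every other set satisfying $q$ costs at least $m$, or $1$ for $k$-supplier. Hence $S(q)=S$ with positive probability.

Likewise, a zero-cost set of $p+\kappa$ centers has group counts $\chi(S')-\sum_{j\in X}v_j$ for some $X$. It satisfies $q'$ only if $X=\emptyset$, so $S(q')=S'$ with probability one.

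Now $\tau(S,S')=p$. A partitioned system yields groups that partition $F$, and Lemma 4.1 gives the remaining claims. ∎

### 4.2 Ratios that force linear turnover

**Theorem 4.3.** *The following hold even for disjoint groups of size one.*

1. *Let $z\in\{1,2\}$, $t\ge2$ and $\rho<2^z-(2^z-1)/t$. Every deterministic or randomized rule with ratio $\rho$ for $\phi_z$ has turnover $\Omega(k)$ under some amendment of size $2$.*
2. *For $t=1$, every deterministic rule with ratio below $3$ for $k$-supplier has turnover $k$ under some amendment of size $1$.*

*Proof.* (1) Take $t$ stars with $m$ leaves each. A leaf is at distance $1$ from its own hub, and all other distances are $2$. All points are facilities, the leaves are the clients, and $G_i$ contains only the $i$-th hub. Let $k=(t-1)m+1$. The requirement $q_i$ demands hub $i$ and forbids the other hubs.

A solution for $q_i$ omits exactly $m$ leaves. Let $x_{ij}$ be the number of leaves of star $j$ omitted by $S(q_i)$. This set costs $x_{ii}+2^z(m-x_{ii})$, and the optimum is $m$. Therefore $\mathbb E\,x_{ii}\ge\gamma m$, where $\gamma=(2^z-\rho)/(2^z-1)>1/t$. It follows that
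$$\sum_{i=1}^t\mathbb E\,\tau(S(q_1),S(q_i))\ \ge\ \sum_{i=1}^t\mathbb E\,(x_{ii}-x_{1i})\ \ge\ (t\gamma-1)m.$$
Some term on the left is at least $(\gamma-1/t)m=\Omega(k)$.

(2) Alternate facilities and clients along a cycle with $4k$ unit edges. Exactly two sets of $k$ facilities have cost $1$, namely those taking every second facility. All other sets cost at least $3$. Let $G_1$ contain a single facility. The requirements $\alpha_1=\beta_1=0$ and $\alpha_1=\beta_1=1$ force these two disjoint sets. ∎

The threshold in part 1 exceeds $1+\frac2e$ for $z=1$, $t=4$, and exceeds $1+\frac8e$ for $z=2$, $t=53$. Thus, for small $\epsilon$, no modification of the algorithms in [1] can keep their ratios and bound the turnover independently of $k$.

## 5 Stable selection rules

**Overview.** We replace the clustering objective by a matching cost and minimize that cost exactly. Section 5.1 shows that exact minimizers of any matching cost have turnover at most $R(t,\delta)$. Sections 5.2 and 5.3 approximate $\phi_1$ and $\phi_2$ by matching costs, first at one radius and then at all radii together. Section 5.4 treats $k$-supplier, and Section 5.5 bounds the running time.

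### 5.1 Matching functions

**Definition 2 (Matching function).** Let $H$ be a bipartite graph with nonnegative rational edge costs, one side of which contains $F$. Some vertices outside $F$ are declared *mandatory*. A matching *realizes* $S\subseteq F$ if it covers every mandatory vertex and the facilities it covers are exactly $S$. Suppose that every nonempty $S$ is realized. The *matching function* $\psi$ of $H$ maps $S$ to the least cost of a matching that realizes it.

**Lemma 5.1.** *Let $\psi$ be a matching function, let $1\le|S|\le|S'|$, and write $S\setminus S'=\{s_1,\dots,s_p\}$. There are distinct $s_1',\dots,s_p'\in S'\setminus S$ such that, for every $X\subseteq[p]$,*
$$\psi(S_X)+\psi(S_X')\le\psi(S)+\psi(S').$$
*Here $S_X$ and $S'_X$ arise from $S$ and $S'$ by exchanging $s_j$ and $s_j'$ for all $j\in X$.*

*Proof.* Let $M$ and $M'$ be cheapest matchings realizing $S$ and $S'$. Their symmetric difference consists of vertex-disjoint alternating paths and cycles. No mandatory vertex is the end of a path, and the facilities that are ends are exactly those in $S\triangle S'$.

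A path with both ends in $F$ has even length. It therefore joins an element of $S\setminus S'$ to an element of $S'\setminus S$, and we pair these two. Pair the remaining elements of $S\setminus S'$ arbitrarily with distinct remaining elements of $S'\setminus S$. Each pair now owns one or two paths, and no other facility is an end of those paths.

Let $P$ be the union of the paths owned by the pairs in $X$. Then $M\triangle P$ realizes $S_X$ and $M'\triangle P$ realizes $S_X'$. Their total cost equals that of $M$ and $M'$. ∎

To obtain a rule, scale the edge costs to integers, number the facilities, and add $2^{-j}$ to every edge at the $j$-th facility. The result is a matching function $\tilde\psi$. It takes distinct values on distinct sets, and its minimizer over any family also minimizes $\psi$. The *rule of $\psi$* lets $S(q)$ be the minimizer of $\tilde\psi$ among the sets satisfying $q$.

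**Lemma 5.2.** *The rule of any matching function has turnover $R(t,\delta)$. If the groups partition $F$, it has turnover $(t-1)\delta$.*

*Proof.* Let $S=S(q)$ and $S'=S(q')$, where $k\le k'$. Apply Lemma 5.1 to $\tilde\psi$ and put $v_j=\chi_{s_j'}-\chi_{s_j}$. Let $u_1,\dots,u_\kappa$ be the membership vectors of the $\kappa=k'-k$ unpaired elements of $S'\setminus S$. With $a=\chi(S)$ and $a'=\chi(S')$, we have $\sum v_j+\sum u_l=a'-a$. Define
$$w_i=\begin{cases}\min\{a_i'-a_i,\ \beta_i-a_i,\ a_i'-\alpha_i'\}&\text{if }a_i\le a_i',\\ -\min\{a_i-a_i',\ a_i-\alpha_i,\ \beta_i'-a_i'\}&\text{otherwise.}\end{cases}$$

The quantity $|a_i'-a_i-w_i|$ equals $\max\{0,a_i'-\beta_i,\alpha_i'-a_i\}$ in the first case and $\max\{0,\alpha_i-a_i',a_i-\beta_i'\}$ in the second. Since $\alpha\le a\le\beta$ and $\alpha'\le a'\le\beta'$, both are at most $\max\{|\alpha_i-\alpha_i'|,|\beta_i-\beta_i'|\}$. So the defect is at most $\operatorname{dist}(q,q')$.

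Suppose that $x=\sum_{j\in X}v_j$ lies in $\operatorname{box}(w)$ for some nonempty $X$. The choice of $w$ gives $\alpha\le a+x\le\beta$ and $\alpha'\le a'-x\le\beta'$. Thus $S_X\neq S$ satisfies $q$, and $S_X'\ne S'$ satisfies $q'$. Minimizers are unique, so $\tilde\psi(S_X)>\tilde\psi(S)$ and $\tilde\psi(S_X')>\tilde\psi(S')$. This contradicts Lemma 5.1.

The system is therefore rigid, and its size is $\tau(S,S')$. It is partitioned when the groups partition $F$, in which case Lemma 4.1 applies. ∎

### 5.2 Layers for a single radius

Let $\operatorname{far}(S,r)$ be the number of clients at distance more than $r$ from $S$.

**Definition 3 (Layer).** A *$(\lambda,\mu)$-layer at radius $r$* is a partition of $C$ into *blocks*, together with a possibly empty set $N(D)\subseteq F$ for each block $D$, such that
$$d(c,f)\le\lambda r\quad\text{and}\quad d(f,f')\le\mu r\qquad\text{for all }c\in D\text{ and }f,f'\in N(D).$$
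Consider matchings that assign blocks $D$ to distinct facilities of $S\cap N(D)$. The *deficiency* $\operatorname{def}(S)$ is the least total size of the blocks left unmatched.

The first construction is essentially that of Chen et al. [15, Theorem 3]. They compare with one optimal solution. We need the statement for every set $S$, so we include a proof.

**Lemma 5.3.** *For every $r$, one can compute in polynomial time a $(7,8)$-layer with $\operatorname{def}(S)\le\operatorname{far}(S,r)$ for all $S$.*

*Proof.* Let $B(f)=\{c\in C:d(c,f)\le r\}$. A client in no ball forms a singleton block with $N(D)=\emptyset$, and contributes one to both sides. Let $C_1$ be the set of the other clients. While $C_j\ne\emptyset$, choose $f_j$ maximizing $|B(f_j)\cap C_j|$ and set
$$Q_j=B(f_j)\cap C_j,\qquad D_j=C_j\cap\bigcup_{f:\,B(f)\cap Q_j\neq\emptyset}B(f),\qquad C_{j+1}=C_j\setminus D_j.$$
Let $N(D_j)=\{f:B(f)\cap D_j\ne\emptyset\}$. The clients of $D_j$ are within $3r$ of $f_j$, and the facilities of $N(D_j)$ are within $4r$ of $f_j$. Hence this is a $(7,8)$-layer.

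Given $S$, we match the blocks in order. Before step $j$, call a client of $C_j$ *exposed* if it lies in the ball of no unmatched member of $S$. Let $\Phi_j$ be the number of exposed clients plus the total size of the earlier blocks left unmatched. There are three cases.

- Some unmatched $f\in S$ has $B(f)\cap Q_j\ne\emptyset$. Match $D_j$ to $f$. Since $B(f)\cap C_{j+1}=\emptyset$, no client becomes exposed.
- Otherwise all of $Q_j$ is exposed. If some unmatched $f\in S$ lies in $N(D_j)$, match $D_j$ to $f$. The clients of $Q_j$ leave the count, and at most $|B(f)\cap C_j|\le|Q_j|$ clients become exposed.
- Otherwise all of $D_j$ is exposed, and we leave it unmatched.

In each case $\Phi_{j+1}\le\Phi_j$. The final value is the total size of the unmatched blocks $D_j$. The initial value counts the clients of $C_1$ farther than $r$ from $S$. ∎

Smaller blocks suffice if the inequality is needed only in expectation. We combine the filtering of [17, 18] with Blackwell's averaging argument [23].

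**Lemma 5.4.** *For every $r$ and $\epsilon>0$, one can sample in time $\mathrm{poly}(n/\epsilon)$ a $(3,2)$-layer with $\mathbb E\operatorname{def}(S)\le(1+\epsilon)\operatorname{far}(S,r)$ for all $S$.*

*Proof.* Let $F_c=\{f\in F:d(c,f)\le r\}$. Given prices $\pi\in\mathbb R^C$, repeatedly take a remaining client $c$ of least price as a *representative*. Its block $D$ consists of $c$ and all remaining $c'$ with $F_{c'}\cap F_c\ne\emptyset$. Set $N(D)=F_c$ and remove $D$. This gives a $(3,2)$-layer whose sets $N(D)$ are pairwise disjoint.

Let $\ell(c)$ be the size of the block of $c$ if $c$ is a representative, and $0$ otherwise. Disjointness gives
$$\operatorname{def}(S)=\sum_{c:\,d(c,S)>r}\ell(c).$$
Each representative is cheapest in its block, so $\langle\pi,\ell-\mathbf 1\rangle\le0$. Moreover $\|\ell-\mathbf 1\|_2^2=\|\ell\|_2^2-|C|\le n^2$.

Start from $\pi^0=0$. Let $\ell^j$ be the vector obtained from the prices $\pi^j$, and put $\pi^{j+1}=\pi^j+\ell^j-\mathbf 1$. Then $\|\pi^{j+1}\|_2^2\le\|\pi^j\|_2^2+n^2$. After $J=\lceil n^2/\epsilon^2\rceil$ rounds, every client has
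$$\frac1J\sum_{j<J}\ell^j(c)=1+\frac{\pi^J(c)}J\le1+\frac n{\sqrt J}\le1+\epsilon.$$
Return one of the $J$ layers uniformly at random. ∎

### 5.3 Stable rules for $k$-median and $k$-means

**Intuition.** Up to rounding, $\phi_z(S)$ is a weighted sum of the values $\operatorname{far}(S,r)$ over geometrically growing radii. We cannot simply add the deficiencies, because a sum of matching functions need not satisfy Lemma 5.1. Instead, each selected facility sends a path through all the layers, from the smallest radius to the largest, and visits at most one block in each. A path may leave a block at a different facility than it entered. The resulting drift is a geometric sum, so it stays proportional to the current radius.

Fix $b>1$ and $\lambda\geq 1$, and put $K=\lambda+\mu/(b-1)$. Let $r_i=r_0b^i$, where $0<Kr_0<1$, and choose $h$ with $r_h\ge\Delta$. For $x\in[1,\Delta]$, let $\hat x$ be the least $r_i$ with $r_i\ge x$, and let $\hat0=0$. Define
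$$\omega_0=(Kr_1)^z,\qquad \omega_i=(Kr_{i+1})^z-(Kr_i)^z\quad(1\le i\le h).$$
Telescoping shows that every distance $x$ satisfies
$$\sum_{i:\,Kr_i<x}\omega_i\ \ge\ x^z\qquad\text{and}\qquad\sum_{i:\,r_i<x}\omega_i=(K\hat x)^z.\tag{1}$$

**Lemma 5.5.** *Given $(\lambda,\mu)$-layers at the radii $r_0,\dots,r_h$, with deficiencies $\operatorname{def}_0,\dots,\operatorname{def}_h$, one can construct in polynomial time a matching function $\psi$ such that every nonempty $S$ satisfies*
$$\phi_z(S)\le\psi(S)\le\sum_{i=0}^h\omega_i\operatorname{def}_i(S).$$

*Proof.* Build an acyclic digraph with a vertex $(f,i)$ for each $f\in F$ and $0\le i\le h+1$, and a vertex for each block of each layer. Add the arcs $(f,i)\to(f,i+1)$. For each block $D$ of layer $i$ and each $f\in N(D)$, add the arcs $(f,i)\to D$ and $D\to(f,i+1)$.

A block $D$ of layer $i$ has penalty $\omega_i|D|$, and all other vertices have penalty zero. A *routing* of $S$ is a family of vertex-disjoint paths, one from each $(f,0)$ with $f\in S$, that end at level $h+1$. Its cost is the total penalty of the vertices it does not visit. Let $\psi(S)$ be the least cost of a routing.

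**Matching function.** Give each vertex $v$ outside level $h+1$ a copy $v^+$, and each vertex outside level $0$ a copy $v^-$. Each arc $u\to v$ becomes an edge $u^+v^-$ of cost zero. If $v$ has both copies, make them mandatory and join them by an edge whose cost is the penalty of $v$. Identify $f$ with $(f,0)^+$.

In a matching that realizes $S$, every vertex with two copies either is matched to itself or has exactly one incoming and one outgoing arc. By acyclicity, the chosen arcs form a routing of $S$ with the same cost. Conversely, every routing gives such a matching.

**Upper bound.** In each layer, take a matching that attains $\operatorname{def}_i(S)$. Route $f\in S$ through $(f,0),(f,1),\dots,(f,h+1)$, detouring through every block matched to $f$. These paths are disjoint, and the routing costs $\sum_i\omega_i\operatorname{def}_i(S)$.

**Lower bound.** Take any routing of $S$. Suppose that a path passes through $(f_0,0),\dots,(f_i,i)$ and then visits a block $D$ of layer $i$. Then $f_0\in S$, $f_i\in N(D)$, and $d(f_j,f_{j+1})\le\mu r_j$ for $j<i$. Every $c\in D$ therefore has
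$$d(c,S)\le\lambda r_i+\mu\sum_{j<i}r_j\le Kr_i.$$
So the block of a client $c$ is unvisited in every layer with $Kr_i<d(c,S)$. By (1), this client contributes at least $d(c,S)^z$ to the cost. ∎

**Theorem 5.6 (Clustering cost as a matching cost).** *Let $z\in\{1,2\}$. From $(U,d)$, $C$ and $F$ alone, one can in polynomial time*

1. *construct a matching function with $\phi_z(S)\le\psi(S)\le30^z\phi_z(S)$ for all nonempty $S\subseteq F$;*
2. *sample a matching function that always satisfies $\psi\ge\phi_z$, and has $\mathbb E\,\psi(S)\le\rho_z\phi_z(S)$ for all nonempty $S\subseteq F$, where $\rho_1=7.081$ and $\rho_2=53.01$.*

*After scaling, the edge costs are integers bounded by $\mathrm{poly}(n,\Delta)$.*

*Proof.* By (1),
$$\sum_i\omega_i\operatorname{far}(S,r_i)=K^z\sum_{c\in C}\widehat{d(c,S)}^{\,z}.$$

For part 1, use Lemmas 5.3 and 5.5 with $b=2$, $K=15$ and $r_0=1/16$. Since $\hat x\le2x$, we get $\psi\le30^z\phi_z$.

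For part 2, use Lemma 5.4, so that $K=(3b-1)/(b-1)$. Take $r_0=b^\theta/(2Kb)$ with $\theta$ uniform in $[0,1)$. For each $x\in[1,\Delta]$, the number $\log_b(\hat x/x)$ is then uniform in $[0,1)$. Hence $\mathbb E\,\hat x^z=x^z(b^z-1)/(z\ln b)$.

To keep the radii rational, round $b^\theta$ up to a multiple of $\epsilon$. This increases $\hat x$ by a factor of at most $1+\epsilon$. Lemma 5.5 now gives
$$\mathbb E\,\psi(S)\le(1+\epsilon)^{z+1}\left(\frac{3b-1}{b-1}\right)^{z}\frac{b^z-1}{z\ln b}\;\phi_z(S).$$
Without the first factor, the coefficient is below $7.0809$ for $z=1$, $b=2.36$, and below $53.003$ for $z=2$, $b=2.25$. Take $\epsilon=10^{-6}$.

In both parts, $b$, $K$ and $r_0$ are rationals of constant size, and $h=O(1+\log\Delta)$. The penalties thus have a common denominator bounded by $\mathrm{poly}(\Delta)$. ∎

> **Algorithm 1: Stable-Div-$k$-Clustering**
>
> *Once per instance:*
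> 1. Choose the radii as in Theorem 5.6.
> 2. Build one layer per radius, by Lemma 5.3 or Lemma 5.4.
> 3. Join the layers into $\psi$ by Lemma 5.5, and form $\tilde\psi$.
>
> *For each requirement $q$:*
>
> 4. Return the set that minimizes $\tilde\psi$ among those satisfying $q$.

**Theorem 5.7 (Rules for $k$-median and $k$-means).** *Algorithm 1 has turnover $R(t,\delta)$, and turnover $(t-1)\delta$ when the groups partition $F$. Its deterministic version has ratio $30$ for $k$-median and $900$ for $k$-means. Its randomized version has ratios $7.081$ and $53.01$. No rule with a constant ratio has smaller turnover for any $t$ and $\delta$.*

*Proof.* If $S^*$ is optimal for $q$, then $\phi_z(S(q))\le\psi(S(q))\le\psi(S^*)$. Theorem 5.6 gives the ratios. Lemma 5.2 bounds the turnover for every outcome of the random choices, and Theorem 4.2 shows that the bound is optimal. ∎

**Remark.** Resignations are covered as well. Add the group $\{f\}$ with range $[0,1]$, which affects neither $\psi$ nor $S(q)$, and amend its range to $[0,0]$. If $q$ remains satisfiable without $f$, at most $R(t+1,1)$ centers change.

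### 5.4 A stable rule for $k$-supplier

For the bottleneck objective, we match the clients of a farthest-first traversal to facilities, as in [24, 4].

**Theorem 5.8 (Rule for $k$-supplier).** *There is a deterministic rule for $k$-supplier with ratio $3$ and the turnover bounds of Theorem 5.7. No deterministic rule with a smaller ratio has turnover bounded independently of $k$.*

*Proof.* Order the clients so that each $c_j$ is farthest from $\{c_1,\dots,c_{j-1}\}$. Call this distance $\sigma_j$, with $\sigma_1=\infty$. The sequence $(\sigma_j)$ is nonincreasing.

Create a mandatory vertex for each $c_j$, and join it to every facility $f$ by an edge labeled $d(c_j,f)$. For $j\ge2$, also join it to a private optional vertex by an edge labeled $\sigma_j/2$. An edge with the $l$-th smallest distinct label costs $(|C|+1)^l$. Finally, join each facility to a private optional vertex by an unlabeled edge of cost zero. We use the rule of this matching function, so Lemma 5.2 bounds the turnover.

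Let $S^*$ be optimal for $q$, with cost $r$, and let $J=\{j:\sigma_j>2r\}$. This is a nonempty prefix of the order. Its clients are more than $2r$ apart, so their nearest centers in $S^*$ are distinct. Matching all other clients and centers to their private vertices realizes $S^*$ with labels at most $r$.

Every realizing matching has exactly $|C|$ labeled edges, so one that uses a label above $r$ costs more. Hence $S(q)$ is also realized with labels at most $r$. Each $c_j$ with $j\in J$ is then within $r$ of $S(q)$. Every other client is within $2r$ of such a $c_j$, which gives ratio $3$. The last claim is Theorem 4.3. ∎

### 5.5 Evaluating the rules

**Theorem 5.9.** *For the rules of Theorems 5.7 and 5.8, the set $S(q)$ can be computed*

1. *in polynomial time, if the groups are disjoint;*
2. *in $2^{2^{O(t)}}$ times polynomial time, for arbitrary groups;*
3. *with high probability in time $2^{O(t^2\log t)}\mathrm{poly}(n,\Delta)$, for arbitrary groups and the $k$-median or $k$-means objective.*

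*Proof.* For disjoint groups, minimizing $\tilde\psi$ is a minimum-cost flow problem. Take the usual flow network of the bipartite graph, with lower bound $1$ at each mandatory vertex. Send exactly $k$ units to the facilities, and let those entering $G_i$ pass through a common arc with bounds $[\alpha_i,\beta_i]$.

For arbitrary groups, take the linear program for matchings that cover the mandatory vertices. For each $\gamma\in\{0,1\}^t$, add an integer variable $n_\gamma$ equal to the total degree of the facilities with membership vector $\gamma$. Impose $\sum n_\gamma=k$ and $\alpha\le\sum n_\gamma\gamma\le\beta$. Lenstra's algorithm [25] solves a mixed-integer program with $p$ integer variables in $2^{\mathrm{poly}(p)}$ times polynomial time. With the $n_\gamma$ fixed, the remaining program is a flow problem as above, so it has an integral optimum.

Part 3 uses the stability of the rule to confine the search, and is proved in Appendix B. ∎

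Under the assumption $\Delta=\mathrm{poly}(n)$, also made in [1], part 3 runs in time $2^{O(t^2\log t)}\mathrm{poly}(n)$. By trying every $k$ with $\alpha=\beta$, any approximation algorithm decides binary integer programs with $t$ equations and $0/1$ coefficients. A running time of $2^{O(t^{2-\epsilon})}\mathrm{poly}(n)$ would therefore refute the ILP Hypothesis of Rohwedder and Węgrzycki [26, Theorem 2], or its randomized version.

For $t=0$ the turnover is zero, so Theorems 5.7 and 5.9 give the following improvement on the polynomial-time randomized bounds derived from [8, 9].

**Corollary 5.10.** *In polynomial time, one can sample an ordering of $F$ such that, for every $k$, the first $k$ facilities have expected $k$-median cost at most $7.081$ times the optimum.*

**Table 1.** Ratios and turnover of stable rules. The lower bound on the ratio applies to rules whose turnover depends only on $t$ and $\delta$ (deterministic rules, for $k$-supplier).

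| Objective | Deterministic ratio | Randomized ratio | Lower bound on ratio | Optimal turnover | Optimal turnover when groups partition $F$ |
|---|---|---|---|---|---|
| $k$-median | $30$ | $7.081$ | $2$ | $R(t,\delta)$ | $(t-1)\delta$ |
| $k$-means | $900$ | $53.01$ | $4$ | $R(t,\delta)$ | $(t-1)\delta$ |
| $k$-supplier | $3$ | – | $3$ | $\delta\,t^{(1/2+o(1))t}$ | $(t-1)\delta$ |

## 6 Limitations, future work and open problems

**Limitations.** The turnover bounds are optimal in the worst case, and a particular instance may admit less. With many intersecting groups, $R(t,1)$ can exceed the size of a realistic committee. The randomized ratios assume that the requirement is chosen independently of the random bits, whereas the deterministic ratios need no such assumption.

**Future directions.** Our matching function is built for a fixed set of clients. Maintaining it as clients arrive and leave could combine our guarantees with those of consistent clustering.

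**Open problems.** The best $k$-median ratio compatible with bounded turnover lies between $2$ and $30$ for deterministic rules, and between $2$ and $7.081$ for randomized rules. Is $2+\epsilon$ attainable with turnover depending only on $t$, $\delta$ and $\epsilon$? The best constants in Theorem 5.6 are also unknown.

## 7 Conclusions

All satisfiable diversity requirements of an instance can be answered by one family of constant-factor solutions whose turnover does not depend on the committee size. For $k$-median and $k$-means this turnover is exactly optimal, and for $k$-supplier the ratio is optimal. These guarantees come from replacing the clustering objective by a single matching cost, chosen before the groups and thresholds are known.

## Appendix A. Proof of Lemma 4.1

**Upper bound.** We first show that a minimal nonempty zero-sum multiset of vectors from $\{-1,0,1\}^t$ has at most $L_t$ elements. Let $A$ have these $3^t$ vectors as columns, and let $x$ be the multiplicity vector of the multiset.

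By Carathéodory's theorem, $x=\sum_l\lambda_lg_l$ with $\lambda_l\ge0$, using at most $3^t$ generators $g_l$ of extreme rays of $\{y\ge0:Ay=0\}$. By Cramer's rule and Hadamard's inequality, each $g_l$ can be taken integral, with at most $t+1$ nonzero entries, each at most $t^{t/2}$. If some $\lambda_l>1$, then $g_l$ is a proper zero-sum submultiset. Hence all $\lambda_l\le1$, and $\|x\|_1\le L_t$.

Now take a rigid system of defect at most $\delta$. Then $\|w-\sum_jv_j\|_\infty\le\delta$, so $w-\sum_jv_j$ is a sum of $\delta$ *auxiliary* vectors from $\{-1,0,1\}^t$. Write $-w$ as a sum of $\|w\|_1$ signed unit vectors. Together with the $v_j$, all these vectors sum to zero.

Split them into minimal zero-sum parts. In a part with no auxiliary vector, the $v_j$ sum to a point of $\operatorname{box}(w)$, so by rigidity the part contains no $v_j$. At most $\delta$ parts therefore contain some $v_j$, and $p\le\delta L_t$.

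**Lower bound.** Alon and Vũ [27] prove that the largest absolute value $\Gamma$ of an entry of the inverse of an invertible $t\times t$ zero-one matrix is $t^{(1/2+o(1))t}$. Take such a matrix and negate columns as needed. This gives linearly independent $a_1,\dots,a_t\in\{-1,0,1\}^t$, a unit vector $\mathbf e$ and rationals $x_j\ge0$ with
$$\sum_jx_ja_j=\mathbf e,\qquad\max_jx_j=\Gamma\geq1.$$
We use $w=0$ and $\kappa=0$.

Let $m$ be the least positive integer for which $mx$ is integral. Take $mx_j$ copies of each $a_j$ and $m-1$ copies of $-\mathbf e$. The sum is $\mathbf e$, so the defect is $1$. A zero-sum submultiset with $l$ copies of $-\mathbf e$ must contain $lx_j$ copies of each $a_j$. Since $l<m$, this forces $l=0$, and the submultiset is empty. The system is thus rigid, and $R(t,\delta)\ge R(t,1)\ge\Gamma$.

If $\delta\ge2t^2$, take instead $\lfloor(\delta-t^2)x_j\rfloor$ copies of each $a_j$. This system is rigid by linear independence. Rounding changes its sum by at most $t^2$ in $\ell_1$-norm, so its defect is at most $\delta$. Its size is at least $\lfloor\delta\Gamma/2\rfloor$. In both ranges of $\delta$, we obtain $R(t,\delta)\ge\delta\Gamma/(4t^2)$.

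**Partitioned systems.** View $v_j=\mathbf e_{i'}-\mathbf e_i$ as an arc from $i$ to $i'$ on the vertex set $[t]$, and put $\nu=\sum_jv_j$. Each $u_l$ is a unit vector, so $\|\nu-w\|_1\le\delta$.

Rigidity excludes loops and directed cycles. The arcs therefore split into paths of length at most $t-1$. Exactly $|\nu_i|$ of these paths start at $i$ if $\nu_i<0$, and exactly $\nu_i$ end there if $\nu_i>0$.

By rigidity, a path from $i$ to $i'$ has $w_i\ge0$ or $w_{i'}\le0$. Charge it to $i$ in the first case and to $i'$ otherwise. A vertex $i$ that is charged at all receives at most $|\nu_i|\le|\nu_i-w_i|$ charges. There are thus at most $\delta$ paths, and $p\le(t-1)\delta$.

For equality when $t\geq2$, take $\delta$ copies of the path $1\to2\to\dots\to t$, with $w=\delta\mathbf e_t$ and $\kappa=0$. The defect is $\delta$. The entries of any subsum add up to zero, so a subsum in $\operatorname{box}(w)$ must vanish. By acyclicity, only the empty subsum does. ∎

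## Appendix B. Proof of Theorem 5.9, part 3

**Reduction to a local search.** We may assume $\beta_i\le k$ for all $i$. Start from the requirement with all ranges equal to $[0,k]$, whose solution is found by minimum-cost flow. Tighten one threshold by one unit at a time until $q$ is reached. There are at most $2tk$ steps, and every intermediate requirement is satisfiable because $q$ is.

By Lemmas 5.2 and 4.1, each step replaces at most $L=L_t$ centers. It therefore suffices, given the current set $S$, to minimize $\tilde\psi$ over the sets that satisfy the next requirement and differ from $S$ by at most $L$ swaps.

**A generating polynomial.** Let $H$ be the graph of $\psi$, with integer costs bounded by $\mathrm{poly}(n,\Delta)$. Give every vertex $v$ a twin $\bar v$ on the opposite side. Join $v$ to $\bar v$ if $v$ is not mandatory, and join all pairs of twins on opposite sides, all at cost zero. The perfect matchings of this graph restrict to exactly the matchings of $H$ that cover the mandatory vertices. A facility $f$ is selected if and only if the edge $f\bar f$ is unused.

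Form the biadjacency matrix with entry $\xi_e\zeta^{\operatorname{cost}(e)}$ for each edge $e$. Let $x,x'$ be further variables, and let $y,y'$ be $t$-tuples of variables. Modify the entries as follows.

- For $f\in S$, multiply the entry of $f\bar f$ by $x\,y^{\chi_f}$.
- For $f\in F\setminus S$, multiply the entries of all edges at $f$ other than $f\bar f$ by $x'\,y'^{\chi_f}$.

Distinct perfect matchings contribute distinct monomials in $\xi$ to the determinant. So the coefficient of $(xx')^py^ay'^{a'}\zeta^c$ is a nonzero polynomial in $\xi$ exactly when some matching of cost $c$ realizes a set $S'$ with
$$|S\setminus S'|=|S'\setminus S|=p,\qquad\chi(S\setminus S')=a,\qquad\chi(S'\setminus S)=a'.$$

**Extracting the optimum.** Work over a prime field whose order exceeds $L$ and a sufficiently large polynomial in $n$, $t$ and $\Delta$. Substitute independent random values for the $\xi_e$. Zero coefficients stay zero. By the Schwartz–Zippel lemma, a fixed coefficient witnessing the optimum stays nonzero with high probability.

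For each $(y,y')\in\{0,\dots,L\}^{2t}$, compute the determinant as a polynomial in $x,x',\zeta$ by interpolation, in time $\mathrm{poly}(n,\Delta)$. For $p\le L$, the coefficient of $(xx')^p\zeta^c$ has degree at most $L$ in each variable of $y$ and $y'$. These evaluations therefore determine it. We read off the least $c$ that occurs with $p\le L$ and with $\chi(S)-a+a'$ inside the required ranges. This takes time $(L+1)^{O(t)}\mathrm{poly}(n,\Delta)=2^{O(t^2\log t)}\mathrm{poly}(n,\Delta)$.

**Breaking ties.** Go through the facilities in their numbered order. For each $f$, delete all its edges other than $f\bar f$, and keep the deletion if the least value of $c$ is unchanged. The facilities that survive form the optimal set with the smallest value of $\sum_j2^{-j}$ over its members. This set is the minimizer of $\tilde\psi$. A union bound over the polynomially many computations completes the proof. ∎
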